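# How Bayes-Optimal Are Top-Two Sampling Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Russo (2016) proposed three Bayesian rules for best-arm identification: top-two probability sampling, top-two value sampling and top-two Thompson sampling. He proved that they share one rate of posterior convergence on each fixed instance with distinct means. This paper asks whether they are also equally good under the prior they use, when a wrong selection costs the $p$-th power of its shortfall in quality. With three or more designs they are not. Run with a fair coin, probability sampling asymptotically matches the Bayes-optimal policy if and only if $p=0$, value sampling if and only if $p<1$, and top-two Thompson sampling if and only if $p\le 2$.

For Bayesian simple regret ($p=1$) after $n$ measurements, all three behave differently. Top-two Thompson sampling is within a factor $1+\tilde O(n^{-1/2})$ of the dynamic programming optimum. Value sampling, which is built around this loss, loses a constant factor. Probability sampling has regret $n^{-1/2+o(1)}$, while even uniform allocation achieves $O(1/n)$. These failures persist for every fixed bias of the coin. The results cover exponential family observations and correlated priors on a compact set.

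## 1 Introduction

An experimenter has a prior over the qualities of $k$ designs, takes $n$ noisy measurements one at a time, and then selects a design. The policy that minimizes her expected loss solves an intractable dynamic program. The top-two rules of Russo (2016) are simple substitutes. In each period they use the posterior to name two candidates, and toss a coin to decide which to measure.

The rules differ in how the candidates are named. *Top-two probability sampling* (TTPS) ranks designs by their probability of being best. *Top-two value sampling* (TTVS) ranks them by their expected margin over the others. *Top-two Thompson sampling* (TTTS) draws the candidates at random. Fixed-instance exponents do not separate these rules. They also do not distinguish between losses, although the appropriate loss depends on the application:

- *Naming a winner.* Every wrong answer is equally bad ($p=0$).
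- *Choosing a product.* The cost is the revenue forgone ($p=1$).
- *Choosing a treatment.* Large shortfalls are disproportionately harmful ($p>1$).

This paper asks **for which losses each rule is a valid substitute for the dynamic program**. The answer has three parts.

1. **Each rule has a critical exponent.** It is $q=0$ for TTPS, $q=1$ for TTVS and $q=2$ for TTTS. With a fair coin and $p<q$, the ratio of the rule's Bayes risk to the optimal risk tends to one. For $p>q$ the ratio is $n^{(p-q)/2+o(1)}$, and uniform allocation is polynomially better.
2. **The critical cases differ.** At $p=q$, TTPS and TTTS remain asymptotically optimal. TTVS has the right order but the wrong constant.
3. **Tuning the coin does not help.** In the cases of optimality, a fair coin suffices. In the other cases, every bias that stays away from 0 and 1 fails, even if it is chosen adaptively.

### 1.1 Main Contributions

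The main contribution is this classification. It shows that TTTS, which never looks at the size of a shortfall, controls large shortfalls better than the rule designed to do so. It also gives a repair. Ranking designs by the $\nu$-th moment of their margin is asymptotically optimal for every $p<\nu$, so squaring the margin makes value sampling optimal for simple regret.

A second contribution is a quantitative guarantee. For $p\le1$, TTTS with $n+\tilde O(\sqrt n)$ measurements does as well as the optimal policy does with $n$. It needs neither forced exploration nor knowledge of the horizon or the loss.

### 1.2 Related Literature

**Top-Two Algorithms.** Russo's rules and their relatives have fixed-confidence guarantees (Qin et al., 2017; Shang et al., 2020; Jourdan et al., 2022), and adaptive choices between the two candidates attain the optimal fixed-instance complexity (You et al., 2023; Bandyopadhyay et al., 2024). Equal suboptimal means are a known difficulty in this theory; see Jourdan et al. (2022) and Nguyen and Dam (2026). These results do not determine Bayes risk, which is governed by instances whose gaps shrink with $n$.

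**Bayes Risk in Best-Arm Identification.** Lai (1987) found the asymptotic Bayes risk for cumulative regret. For simple regret with Bernoulli arms, Komiyama et al. (2024) showed that near ties produce a risk of order $1/n$. They gave a two-stage design and a lower bound within a factor 4.8 of it. Kato (2025) reports matching constants for a two-stage design. Huang et al. (2026) give the Gaussian version of our lower bound constant for $p=0$. We therefore do not claim the form of the optimal constant as new when $p\in\{0,1\}$. To our knowledge, the exact optimality of the top-two rules and the separations among them are new.

**Neglect of the Best Arm.** Wu and Zhou (2018) show that unlucky early samples can starve an arm. The closest mechanism to ours is due to Komiyama (2022): on a fixed instance with two tied inferior arms, the Bayes-optimal policy overlooks the best arm with at least polynomially small probability. Our negative results use a perturbation of that configuration. We find the exact power of $n$ for each top-two rule and compare it with the unavoidable risk.

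**Techniques.** The comparison of a correlated posterior with a product measure comes from Russo (2016). Summing confidence widths along a Thompson sampling path follows Russo and Van Roy (2014). Lower bounds from mirror-image instances appear in Adusumilli (2022), Komiyama et al. (2024) and Huang et al. (2026). The smoothing in our martingale approximation follows Bolthausen (1982).

## 2 Problem Formulation

There are $k\ge3$ designs. A measurement $Y$ of design $i$ has density $b(y)\exp\{\theta_iT(y)-A(\theta_i)\}$. We call the sufficient statistic $X=T(Y)$ the observation. It has mean $A'(\theta_i)$ and variance $\sigma^2(\theta_i)=A''(\theta_i)>0$. Observations are independent given $\theta=(\theta_1,\dots,\theta_k)$. The best design is $I^*=\arg\max_i\theta_i$, and design $i$ has utility $u(\theta_i)$.

**Assumption 1.** $K$ is a nondegenerate compact interval in the interior of the natural parameter space. The vector $\theta$ is drawn from a strictly positive Lipschitz density $\pi$ on $K^k$. The function $u$ is $C^2$, with $u'>0$ on $K$.

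This is the setting of Russo (2016) with added smoothness.

**Posterior Distributions.** Let $\mathcal F_t$ be the history of the first $t$ rounds, $\Pi_t$ the posterior given $\mathcal F_t$, and $N_{t,i}$ the number of measurements of design $i$ in those rounds. Put $\alpha_{t,i}=\mathbf P(I^*=i\mid\mathcal F_t)$.

**Bayes Risk.** For $p\ge0$, selecting design $i$ costs
$$\ell_p(\theta,i)=\big(u(\theta_{I^*})-u(\theta_i)\big)_+^p,$$
where $x_+^0$ means $\mathbf 1\{x>0\}$. The risk of an allocation rule is
$$R_n(p)=\mathbf E\Big[\min_i\mathbf E[\ell_p(\theta,i)\mid\mathcal F_n]\Big].$$
Each rule is thus credited with the best final selection its data allow. Let $R_n^*(p)$ be the infimum over all adaptive rules, which may depend on $n$ and $p$. A rule is *asymptotically optimal* if $R_n(p)/R_n^*(p)\to1$.

## 3 Algorithms

In round $t+1$, a top-two rule names a leader and a different challenger. Together they form the pair $S_{t+1}$. The leader is measured with probability $\beta$, and the challenger otherwise.

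### 3.1 Probability and Value Sampling

For $\nu\ge0$, define the score
$$V_{t,i}=\mathbf E\Big[\big(u(\theta_i)-\max_{j\ne i}u(\theta_j)\big)_+^\nu\ \Big|\ \mathcal F_t\Big].$$
The rule $\mathrm{TT}(\nu)$ names the two designs with the highest scores, breaking ties by index. TTPS is $\mathrm{TT}(0)$ and TTVS is $\mathrm{TT}(1)$. We assign $\mathrm{TT}(\nu)$ the critical exponent $q=\nu$.

### 3.2 Top-Two Thompson Sampling

TTTS draws the leader from $\alpha_t$, and the challenger from $\alpha_t$ conditioned to differ from the leader. For this rule we set $\nu=0$, so that $V_{t,i}=\alpha_{t,i}$, and assign the critical exponent $q=2$.

## 4 An Illustrative Example

Take three designs with standard Gaussian noise, a uniform prior on $[0,1]^3$ and $u(x)=x$. By Theorem 1 below, the optimal simple regret is $(3+o(1))/n$, and $R_n(p)/R_n^*(p)$ behaves as follows when $\beta=1/2$.

| | $p=0$ | $p=1$ | $p=2$ | $p=3$ |
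|---|---|---|---|---|
| TTPS | $\to1$ | $n^{1/2+o(1)}$ | $n^{1+o(1)}$ | $n^{3/2+o(1)}$ |
| TTVS | $\to1$ | bounded, $\liminf>1$ | $n^{1/2+o(1)}$ | $n^{1+o(1)}$ |
| TTTS | $\to1$ | $\to1$ | $\to1$ | $n^{1/2+o(1)}$ |

Here is an informal explanation. With prior probability of order $n^{-1/2}$, designs 2 and 3 are too close to separate, and the rule keeps comparing them. Suppose design 1 looks poor. Up to logarithmic factors, each rule abandons it at a different point.

- Under TTPS it competes with probabilities of order one, so it is dropped while its own probability is still of order one.
- Under TTVS it competes with expected margins of order $n^{-1/2}$, so it is dropped at probability $n^{-1/2}$.
- Under TTTS it keeps being drawn until its probability is $1/n$.

Under the prior, these are the actual chances that the abandoned design is best. Large mistakes therefore have probability about $n^{-(q+1)/2}$. This competes with the unavoidable risk $n^{-(p+1)/2}$ of misordering two nearly tied designs.

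## 5 Main Theoretical Results

For $a<b$, let $g_{ab}(x)$ be the integral of $\pi$ over the other coordinates, restricted to values below $x$, with $\theta_a=\theta_b=x$. With $\Phi$ the standard normal distribution function, define
$$\kappa_p=2^{p+2}\int_0^\infty z^p\Phi(-z)\,dz\ \sum_{a<b}\int_K\frac{u'(x)^p}{\sigma(x)^{p+1}}\,g_{ab}(x)\,dx .$$

**Theorem 1.** *Under Assumption 1, $R_n^*(p)\sim\kappa_p\,n^{-(p+1)/2}$ for every $p\ge0$. For $\mathrm{TT}(\nu)$ and TTTS with $\beta=1/2$, the following hold.*

1. *The rule is asymptotically optimal if $p<q$. TTPS and TTTS are also asymptotically optimal at $p=q$. For TTTS and $p\le1$,*
$$R_n(p)/R_n^*(p)=1+\tilde O(n^{-1/2}).$$
2. *For $\mathrm{TT}(\nu)$ with $p=\nu>0$,*
$$1<\liminf_{n\to\infty}\frac{R_n(p)}{R_n^*(p)}\le\limsup_{n\to\infty}\frac{R_n(p)}{R_n^*(p)}<\infty.$$
3. *If $p>q$, there is a constant $C$ such that for all large $n$,*
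$$n^{-(q+1)/2}(\log n)^{-C}\le R_n(p)\le C\,n^{-(q+1)/2}.$$

*The lower bounds in parts 2 and 3 also hold for any history-dependent sequence of biases in $[\beta_0,1-\beta_0]$, where $\beta_0>0$.*

Uniform allocation has risk $O(n^{-(p+1)/2})$ for every $p$, by (2) below. To reach simple regret $\varepsilon$ it needs $O(1/\varepsilon)$ measurements, whereas TTPS needs $\varepsilon^{-2+o(1)}$.

## 6 Analysis

### 6.1 Asymptotic Notation

Throughout, $n$ is large and $L=\log n$. The notation $\tilde O$ hides powers of $L$. Positive constants $c,C$ may change from line to line. They may depend on the model, $k$, $p$, $\nu$ and $\beta_0$, but not on $n$ or $\theta$. For a sufficiently large constant $C_0$, put
$$w_0=C_0\sqrt{L/n},\qquad \omega=\big(w_0\max_Ku'\big)^p .$$
We split the loss as $\ell_p=\min(\ell_p,\omega)+(\ell_p-\omega)_+$.

### 6.2 The Cost of Near Ties

When the best two designs are nearly tied, a measurement of either carries essentially the same information about their order. Adaptivity cannot then improve on an even split.

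**Proposition 1.** *Under any allocation rule and any final selection,*
$$\mathbf E[\min(\ell_p,\omega)]\ge\kappa_pn^{-(p+1)/2}-\tilde O(n^{-(p+2)/2}).$$

### 6.3 The Risk of Top-Two Algorithms

Until the posterior becomes decisive, a top-two rule names a pair with gap $\Delta$ only $O(L/\Delta^2)$ times. A long undecided experiment therefore typically spends almost all its rounds on the closest pair, and a fair coin splits them evenly. The remaining risk comes from a much better design lying outside that pair. It is the term $e_n$ below.

**Proposition 2.** *With $\beta=1/2$,*
$$R_n(p)\le\kappa_pn^{-(p+1)/2}+\tilde O(n^{-(p+2)/2})+e_n,$$
*where:*

- *(a) for $\mathrm{TT}(\nu)$ with $\nu>0$ and $p\le\nu$, $e_n=O(n^{-(p+1)/2}L^{-3(\nu-p)})$;*
- *(b) for TTTS, $e_n=\tilde O(n^{-(p+2)/2})$ if $p\le1$, and $e_n=o(n^{-(p+1)/2})$ if $p\le2$;*
- *(c) for TTPS and $p=0$, $e_n=o(n^{-1/2})$.*

The critical cases hold by logarithmic margins. For TTTS, a design that is unlikely to be best can be expected to win only narrowly when it does. For TTPS, random fluctuations occasionally make one tied design look much worse than the other, which forces the rule to reconsider the rest.

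### 6.4 The Cost of Neglect

**Proposition 3.** *Let $p>0$, and let all biases lie in $[\beta_0,1-\beta_0]$. Under $\mathrm{TT}(\nu)$ or TTTS, every final selection satisfies*
$$\mathbf E(\ell_p-\omega)_+\ge n^{-(q+1)/2}L^{-C}.$$
*Under $\mathrm{TT}(\nu)$ with $p=\nu$, the right side can be replaced by $c\,n^{-(p+1)/2}$.*

*Proof of Theorem 1.* Proposition 1 and Proposition 2(a) with $\nu>p$ give the asymptotics of $R_n^*$. Propositions 1 and 2 give part 1 and the upper bound in part 2. The upper bound in part 3 follows from the case $p=q$, since $\ell_p\le C\ell_q$. Adding Propositions 1 and 3 gives the lower bounds. ∎

## 7 Extensions and Open Problems

**Finer Asymptotics.** We have not determined the factor lost by TTVS at $p=1$, or the power of the logarithm in part 3 of Theorem 1.

**Unbounded Priors and Many Designs.** Our constants use compactness of $K$ and depend on $k$. Gaussian priors and growing $k$ require further arguments.

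**Truncated Resampling.** Implementations of TTTS may limit the number of posterior draws used to find a challenger, or replace the challenger by a deterministic one. Theorem 1 shows that rules with equal posterior exponents can have very different risks. It would be useful to know the critical exponents of these variants.

## A Outline

Appendix B collects facts about the posterior and the sampling rules. Appendices C, D and E prove Propositions 1, 2 and 3.

## B Preliminaries

Write $\mathbf P_\theta$ for the law given $\theta$, $\tilde\theta$ for the variable of integration under a posterior, and $V_{t,(2)}$ for the second largest score. Under $\mathbf P_\theta$, the observations of each design are the initial terms of an i.i.d. sequence. They are sub-exponential uniformly over $K$, so the Bernstein and Berry–Esseen inequalities hold with uniform constants.

**Facts about the prior.** Two different pairs of designs define linearly independent differences. Hence
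$$\mathbf P(|\theta_a-\theta_b|\le x,\ |\theta_i-\theta_j|\le y)\le Cxy\qquad\text{if }\{a,b\}\ne\{i,j\}.\tag{1}$$
Let $\delta_2$ be the second smallest of the $\binom k2$ pairwise gaps.

Ranking $a$ and $b$ by the means of their first $N$ observations fails with $\mathbf P_\theta$-probability at most $2e^{-cN(\theta_a-\theta_b)^2}$. Integrating gives
$$\mathbf E\big[|\theta_a-\theta_b|^p;\ \text{the ranking is wrong}\big]\le CN^{-(p+1)/2}.\tag{2}$$

**Comparison with a product measure.** Let $Q_{t,i}$, with density $f_{t,i}$, be the posterior of design $i$ under a uniform prior on $K$. Let $Q_t=\bigotimes_iQ_{t,i}$. Since $\pi$ is bounded above and below,
$$cQ_t\le\Pi_t\le CQ_t,\qquad cQ_{t,j}\le\mathbf P(\theta_j\in\cdot\mid\mathcal F_t,\theta_{-j})\le CQ_{t,j}.\tag{3}$$
The second comparison also holds at bounded stopping times of the filtration enlarged by $\theta_{-j}$.

For a density $f$ on $K$, write
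$$H^p(f,m)=\int(y-m)_+^p\,f(y)\,dy.$$

**Lemma 1.** *Let $f$ be the uniform-prior posterior after observations $X_1,\dots,X_N$, and put $M=N+1$.*

*(a) Suppose $\vartheta\in K$, $z\ge1$ and $|\sum_s(X_s-A'(\vartheta))|\le z\sqrt M$. For $y\in K$ and $v=\sqrt M|y-\vartheta|$,*
$$\sqrt M\,e^{-C(z^2+v^2)}\le f(y)\le\sqrt M\,e^{Cz^2-cv^2},\qquad \sup f\le Cz\sqrt M .$$

*(b) If $0<P:=H^0(f,m)\le1-c_0$, then $H^p(f,m)\le CP\,(M\log(e/P))^{-p/2}$, where $C$ depends on $c_0>0$.*

*Proof.* (a) Let $E$ be the centered sum. Then
$$f(y)\propto\exp\{(y-\vartheta)E-N\,\mathrm{KL}(\vartheta,y)\},$$
and $\mathrm{KL}(\vartheta,y)$ is within constant factors of $(y-\vartheta)^2$. The right side lies between $e^{-C(z^2+v^2)}$ and $e^{Cz^2-cv^2}$. Its integral lies between $M^{-1/2}e^{-Cz^2}$ and $M^{-1/2}e^{Cz^2}$. This gives the first claim.

At the mode, $|(\log f)'|\le|E|$, even if the mode is an endpoint. Also $|(\log f)''|\le CM$. So $f\ge c\sup f$ on an interval of length $c/(z\sqrt M)$, which gives the second claim.

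(b) For $N=0$, use $H^p\le P(|K|P)^p$. For $N\ge1$ we use the contraction theorem of Caffarelli (2000): a density $e^{-\varphi}$ on an interval, with $\varphi''\ge\lambda>0$, is the image of a standard normal $\mathcal N$ under an increasing $\lambda^{-1/2}$-Lipschitz map. Here $\lambda=cN$. Define $z$ by $\Phi(-z)=P$, so that $z\ge-C$. Then
$$H^p(f,m)\le CN^{-p/2}\,\mathbf E(\mathcal N-z)_+^p\le CN^{-p/2}P(1+z_+)^{-p}.$$
Finally, $(1+z_+)^2\ge c\log(e/P)$. ∎

**Scores and probabilities.** We have
$$V_{t,i}\le C\alpha_{t,i},\qquad \alpha_{t,i}^{\nu+1}\le CV_{t,i}\,(\sup f_{t,i})^\nu.\tag{4}$$
For the second bound, (3) shows that design $i$ wins by a margin below $r$ with posterior probability at most $Cr\sup f_{t,i}$. Choose $r$ to make this bound equal $\alpha_{t,i}/2$.

Under TTTS, $1-\alpha_{t,l}\ge V_{t,(2)}$ for every possible leader $l$. Therefore
$$\mathbf P(i\in S_{t+1}\mid\mathcal F_t)\le2V_{t,i}/V_{t,(2)}.\tag{5}$$

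**A good event.** Put $B=p+q+4$, $D=(\nu+1)B+\nu$ and $\epsilon_n=n^{-(B+D+2)}$. For a large constant $C_1$, define
$$\zeta=\inf\{t\ge0:V_{t,(2)}\le n^{-D}\},\qquad r_{t,i}=C_1\sqrt{L/(N_{t,i}+1)}.$$

**Lemma 2.** *Run $\mathrm{TT}(\nu)$ or TTTS with biases in $[\beta_0,1-\beta_0]$. There is an event $\mathcal E$, with $\mathbf P_\theta(\mathcal E^c)\le Cn^{-B}$ for every $\theta$, on which the following hold for all designs and all $N,t\le n$.*

- *(a) Each of the first $N$ observations of a design is at most $CL$ in absolute value, and their centered sum is at most $C(\sqrt{NL}+L)$ in absolute value. Moreover,*
$$\Pi_t(|\tilde\theta_i-\theta_i|>r_{t,i})\le\epsilon_n,\qquad\sup f_{t,i}\le CL\sqrt{N_{t,i}+1}.$$
- *(b) If $t<n\wedge\zeta$ and $i\in S_{t+1}$, then $\theta_l-\theta_i\le r_{t,l}+r_{t,i}$ for every $l$.*
- *(c) $N_{t,i}\ge c\sum_{s\le t}\mathbf 1\{i\in S_s\}-CL$. Under TTTS, also $N_{t,i}\ge c\sum_{s<t}\alpha_{s,i}-CL$.*
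- *(d) At most $CL/(\theta_i-\theta_j)^2$ of the rounds $s\le n\wedge\zeta$ have $S_s=\{i,j\}$.*

*Proof.* (a) The first sentence follows from Bernstein's inequality and a union bound. For $N_{t,i}\ge L$, apply Lemma 1(a) with $z=C\sqrt L$, and then (3). For $N_{t,i}<L$, the radius exceeds $|K|$, and the density bound follows with $z=CL$.

(b) Under $\mathrm{TT}(\nu)$, members of $S_{t+1}$ have score at least $V_{t,(2)}$. Under TTTS, (5) shows that they have score at least $n^{-B-1}V_{t,(2)}$ in every round, except with probability $2kn^{-B}$. By (4), $\alpha_{t,i}>2\epsilon_n$ when $t<\zeta$. If the claimed inequality failed, (a) would give $\alpha_{t,i}\le2\epsilon_n$.

(c) For adapted indicators $\chi_s$ with conditional means $\psi_s$, the process $\exp\{(1-e^{-1})\sum\psi_s-\sum\chi_s\}$ is a supermartingale. Apply the maximal inequality to the indicators that $i$ is measured. Given the past and the pair, their means are at least $\beta_0\mathbf 1\{i\in S_s\}$. Under TTTS, given the past alone, they are at least $\beta_0\alpha_{s-1,i}$.

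(d) Suppose the pair is named $d$ times. Just before the last of them, (b) gives $\min(N_{t,i},N_{t,j})\le CL/(\theta_i-\theta_j)^2$. By (c), this minimum is at least $c(d-1)-CL$. ∎

We take $C_0$ large enough that, on $\mathcal E$, any pair named in $n/(4k^2)$ or more of the rounds $s\le n\wedge\zeta$ has gap at most $w_0$.

## C The Cost of Near Ties: Proof of Proposition 1

*Step 1: Evaluate the benchmark.* Write the two largest coordinates of $\theta$ as $x\pm h$, and set
$$\mathcal J_n=\mathbf E\Big[\big(u(x+h)-u(x-h)\big)^p\,\Phi\big(-h\sigma(x)\sqrt n\big);\ 2h\le w_0\Big].$$
The change to coordinates $(x,h)$ has Jacobian 2, and each pair can be ordered in two ways. Replace $\pi$ and the domain of integration by their versions at $h=0$, and replace the utility difference by $2hu'(x)$. The total error is $O(w_0^{p+2})$. For large $C_0$, extending the integral to all $h>0$ costs $O(n^{-(p+2)/2})$. Hence
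$$\mathcal J_n=\kappa_pn^{-(p+1)/2}+\tilde O(n^{-(p+2)/2}).\tag{6}$$

*Step 2: Compare two mirror instances.* Fix $a,b,x$, a value $0<h\le w_0/2$, and the other coordinates below $x-h$. Let $\mathbf P_\pm$ have $(\theta_a,\theta_b)=(x\pm h,x\mp h)$. Let $\mathbf P_0$ have $\theta_a=\theta_b=x$. In each round that measures neither $a$ nor $b$, add a measurement of $a$ that the rule ignores.

Each round now yields one observation $X_t$ of $a$ or $b$. Set $\xi_t=1$ or $-1$ accordingly, and put
$$U_t=\frac1{\sigma(x)\sqrt n}\sum_{s\le t}\xi_s\big(X_s-A'(x)\big),\qquad v=h\sigma(x)\sqrt n.$$
Taylor expansion of $A$ gives $d\mathbf P_\pm/d\mathbf P_0\ge\exp\{-v|U_n|-v^2/2-Cnh^3\}$. So any selection $\hat I$ satisfies
$$\mathbf P_+(\hat I\ne a)+\mathbf P_-(\hat I\ne b)\ge e^{-v^2/2-Cnh^3}\,\mathbf E_0\,e^{-v|U_n|}.\tag{7}$$

*Step 3: Approximate $U_n$ by a normal variable.* Under $\mathbf P_0$, whatever the rule, the increments of $U$ have conditional mean zero, variance $1/n$ and third absolute moment $O(n^{-3/2})$. Let
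$$\varphi_l(y)=\mathbf E\exp\{-v|y+\sqrt{l/n}\,\mathcal N|\}.$$
Since $\varphi_0$ is $v$-Lipschitz, $|\varphi_l'''|\le Cvn/l$ for $l\ge1$. Now
$$\mathbf E_0\varphi_0(U_n)-\varphi_n(0)=\sum_{t=1}^n\mathbf E_0\big[\varphi_{n-t}(U_t)-\varphi_{n-t+1}(U_{t-1})\big].$$
For $t<n$, the Taylor terms up to order two cancel, leaving at most $Cvn^{-1/2}/(n-t)$ in absolute value. The last term is at most $2vn^{-1/2}$ in absolute value. The sum is therefore $\tilde O(n^{-1/2})$.

Since $\varphi_n(0)=2e^{v^2/2}\Phi(-v)$, the right side of (7) is at least $2\Phi(-v)-\tilde O(n^{-1/2})$. On either instance, a wrong selection has truncated loss at least $(u(x+h)-u(x-h))^p$. The two prior densities differ by $O(h)$. Integrating gives $\mathbf E\min(\ell_p,\omega)\ge\mathcal J_n-\tilde O(n^{-(p+2)/2})$. ∎

## D Analysis of the Top-Two Rules: Proof of Proposition 2

In this appendix $\beta=1/2$ and $w=L^3/\sqrt n$.

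### D.1 Results common to all the rules

**Repeated comparisons of one pair.** Fix $\theta$ and a pair with $\theta_a=x+h$, $\theta_b=x-h$ and $0\le2h\le w_0$. Call a round with pair $\{a,b\}$ a *duel*. In the $s$-th duel, let $X_s$ be the observation, and let $\xi_s=\pm1$ according as $a$ or $b$ is measured. The coin is fair, so by optional skipping the $(\xi_s,X_s)$ are the initial terms of an i.i.d. sequence.

Put $\bar\mu=(A'(\theta_a)+A'(\theta_b))/2$ and
$$Z_d=\sum_{s\le d}\xi_s(X_s-\bar\mu).$$
The increments have mean $h\sigma^2(x)+O(h^3)\ge0$ and variance $\sigma^2(x)+O(h^2)$.

Let $\mathcal D$ be the following event. Over every block of $d$ consecutive indices up to $n$, the sums of $\xi_s$, of $X_s-\bar\mu$ and of $\xi_s(X_s-\bar\mu)$ are at most $C(\sqrt{dL}+L)$ in absolute value. Since $dh\le C\sqrt{dL}$, Bernstein's inequality gives $\mathbf P_\theta(\mathcal D^c)\le Cn^{-B}$.

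On $\mathcal D$, for $\sqrt n\le d\le n$, each design is measured $d/2+O(\sqrt{dL})$ times in the first $d$ duels. The sample means over these duels therefore satisfy
$$\bar X_a-\bar X_b=\frac2d\big(Z_d+O(L)\big).\tag{8}$$

**A selection rule.** It suffices to bound the loss of one particular selection $\hat I$.

- If $\zeta<n$, select the design with the highest score at time $\zeta$.
- Otherwise, let $\{a,b\}$ be the pair named most often in the rounds $(n/2,n]$. Select its member with the larger sample mean over all their duels.

Put $G=\theta_{I^*}-\theta_{\hat I}$, and define the event of a large miss,
$$\mathcal M=\mathcal E\cap\{\zeta\ge n\}\cap\{G>5w\}.$$

**Lemma 3.** $R_n(p)\le\mathcal J_n+\tilde O(n^{-(p+2)/2})+C\,\mathbf E[G^p;\mathcal M]$.

*Proof.* On $\mathcal E\cap\{\zeta<n\}$, we have $\sup f_{\zeta,i}\le n$. By (4), the posterior error probability at time $\zeta$ is at most $Cn^{-B}$. So $\{\zeta<n\}$ and $\mathcal E^c$ together contribute $O(n^{-B})$.

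On the remaining event, $|\theta_a-\theta_b|\le w_0$. By (1), errors with $G\le5w$ and $\delta_2\le5w$ contribute $O(w^{p+2})$.

Consider an error with $G\le5w<\delta_2$. The pairs $\{a,b\}$ and $\{\hat I,I^*\}$ then coincide and consist of the best two designs. Say $a=I^*$. By Lemma 2(d), all but $CL/\delta_2^2$ rounds are duels. On $\mathcal D$, equation (8) shows that the error requires $Z_n\le CL/\delta_2$. By Berry–Esseen, this has $\mathbf P_\theta$-probability at most
$$\Phi\big(-h\sigma(x)\sqrt n\big)+\frac{CL}{\delta_2\sqrt n}.$$
Multiply by the loss and integrate. The first term gives at most $\mathcal J_n$. By (1), the second gives $O(w_0^{p+1}L^2/\sqrt n)$. All other errors lie in $\mathcal M$. ∎

By (6), it remains to bound $\mathbf E[G^p;\mathcal M]$.

**A posterior threshold.** Define $m_t$ by $\Pi_t(\max_i\tilde\theta_i\le m_t)=1/(2k)$, and write $H^p_{t,j}=H^p(f_{t,j},m_t)$. By (3), $\prod_iQ_{t,i}(y\le m_t)\ge c$. Restricting the integral for $V_{t,j}$ to the event that all other coordinates lie below $m_t$ gives
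$$H^\nu_{t,j}\le CV_{t,j},\qquad H^0_{t,j}\le1-c.\tag{9}$$
Also by (3), including at stopping times,
$$\mathbf E\big[(\theta_j-m_t)_+^p\mid\mathcal F_t,\theta_{-j}\big]\le CH^p_{t,j}.\tag{10}$$

Call design $i$ *settled* at time $t$ if $N_{t,i}\ge n/L^4$. In that case $r_{t,i}\le w/3$. Call the design maximizing $\alpha_{t,i}$ the *favorite*.

**Lemma 4.** *On $\mathcal M$, for every $t\le n/2$:*

- *(a) $I^*$ is unsettled, and $N_{t,I^*}\le CL/G^2$.*
- *(b) If $l$ is the favorite, then $m_t\le\theta_{\hat I}+2r_{t,l}+w/3$. In particular, $G\le2(\theta_{I^*}-m_t)$ if the favorite is settled.*

*Proof.* The last duel of $\{a,b\}$ occurs after time $n/2$, when both members are settled by Lemma 2(c). Apply Lemma 2(b) in that round. Since radii decrease over time,
$$\theta_l-\theta_{\hat I}\le r_{t,l}+w/3\qquad\text{for every }l.$$
Taking $l=I^*$ gives (a). If $l$ is the favorite, then $\Pi_t(\max_i\tilde\theta_i\le\theta_l+r_{t,l})\ge1/k-\epsilon_n$. So $m_t\le\theta_l+r_{t,l}$, which gives (b). ∎

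### D.2 Value sampling and $\mathrm{TT}(\nu)$ for $\nu>0$

Let $\tau$ be the first time $t$ at which both members of $S_{t+1}$ have at least $\lfloor\varepsilon n\rfloor$ measurements. It is a stopping time. For a small constant $\varepsilon$, Lemma 2(c) gives $\tau\le n/2$ on $\mathcal E$.

*Step 1: Bound the second score.* The score $V_{\tau,(2)}$ is at most that of either member of the pair. Choose the member ranked lower by the first $\lfloor\varepsilon n\rfloor$ observations, a choice that is $\mathcal F_\tau$-measurable. Its score is at most the posterior $\nu$-th moment of its positive margin over the other member. By (2),
$$\mathbf E[V_{\tau,(2)};\ \tau\le n]\le Cn^{-(\nu+1)/2}.$$
Choosing instead the member with the smaller true parameter, Lemma 2(a) gives $V_{\tau,(2)}\le C(L/n)^{\nu/2}$ on $\mathcal E$.

*Step 2: Show that the favorite is settled at time $\tau$.* An unsettled design $i$ lies outside $S_{\tau+1}$. On $\mathcal E$, inequality (4) gives
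$$\alpha_{\tau,i}^{\nu+1}\le C(L/n)^{\nu/2}\big(\sqrt n/L\big)^\nu=CL^{-\nu/2}.$$
Hence $\alpha_{\tau,i}<1/k$ for large $n$.

*Step 3: Conclude.* By Lemma 4, (10) and (9),
$$\mathbf E[G^\nu;\mathcal M]\le C\sum_j\mathbf E\big[(\theta_j-m_\tau)_+^\nu;\ j\notin S_{\tau+1},\ \tau\le n\big]\le C\,\mathbf E[V_{\tau,(2)};\ \tau\le n].$$
On $\mathcal M$ we have $G^p\le(5w)^{p-\nu}G^\nu$. This proves Proposition 2(a). ∎

### D.3 Top-two Thompson sampling

*Step 1: Average over time.* The favorite has $\alpha_{t,i}\ge1/k$. On $\mathcal E$, Lemma 2(c) therefore shows that it is unsettled at only $O(n/L^4)$ times. Let
$$\mathcal B_{t,j}=\{t<\zeta,\ j\text{ is unsettled at time }t\}\in\mathcal F_t.$$
By Lemma 4,
$$G^p\mathbf 1_{\mathcal M}\le\frac Cn\sum_j\sum_{n/4\le t\le n/2}\mathbf 1_{\mathcal B_{t,j}}\,(\theta_j-m_t)_+^p .$$
By (9) and Lemma 1(b), $H^p_{t,j}\le C\alpha_{t,j}(N_{t,j}+1)^{-p/2}$. Design $j$ is measured next with probability at least $\alpha_{t,j}/2$. Using (10),
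$$\mathbf E[G^p;\mathcal M]\le\frac Cn\sum_j\mathbf E\,W_j,\qquad W_j=\sum_{n/4\le t\le n/2}\frac{\mathbf 1_{\mathcal B_{t,j}}\,\mathbf 1\{j\text{ is measured in round }t+1\}}{(N_{t,j}+1)^{p/2}}.$$

*Step 2: Bound $W_j$.* Always $W_j\le n$. Suppose $\mathcal E$ holds and $W_j>0$. Then $j$ was named in only $o(n)$ of the first $n/4$ rounds. Some pair without $j$ was thus named at least $n/(4k^2)$ times, and has gap at most $w_0$. Also $W_j\le\sum_{1\le d\le N_{n\wedge\zeta,j}}d^{-p/2}$, and Lemma 2(d) gives
$$N_{n\wedge\zeta,j}\le CL\big/\min_{i\ne j}(\theta_i-\theta_j)^2.$$
Applying (1) to each term,
$$\mathbf E[G^p;\mathcal M]\le\frac{Cw_0}n\sum_{d=1}^nd^{-p/2}\min\big\{1,\sqrt{L/d}\big\}+Cn^{-B}.\tag{11}$$
This is $\tilde O(n^{-(p+2)/2})$ for $p\le1$, and $\tilde O(n^{-3/2})$ for $1\le p\le2$. Only the case $p=2$ remains.

*Step 3: Gain a logarithm at $p=2$.* Here (11) is $O(n^{-3/2}L^{1/2}\log L)$. On $\mathcal M$, the pairs $\{a,b\}$ and $\{\hat I,I^*\}$ differ. By (1), misses with $G\le n^{-2/5}$ contribute $O(w_0n^{-6/5})=o(n^{-3/2})$.

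For the other misses, Lemmas 4(a) and 2(c) give $\sum_{t<n/2}\alpha_{t,I^*}\le CLn^{4/5}$. So $\alpha_{t,I^*}\le n^{-1/10}$ at all but $o(n)$ of these times. We may therefore repeat Step 1 with the condition $\alpha_{t,j}\le n^{-1/10}$ added to $\mathcal B_{t,j}$. Lemma 1(b) now supplies an extra factor $C/L$. The resulting bound is $O(n^{-3/2}L^{-1/2}\log L)=o(n^{-3/2})$. This proves Proposition 2(b). ∎

### D.4 Top-two probability sampling

We must show that $\mathbf P(\mathcal M)=o(n^{-1/2})$. At a cost of $O(w_0/L)$ in probability, assume that $\delta_2>1/L$ and that $\theta_a,\theta_b$ lie at least $1/L$ from the endpoints of $K$. On $\mathcal M$, the pair $\{a,b\}$ is then the closest pair, $G>1/L$, and all but $CL^3$ rounds are duels. Label the pair so that $\theta_a\ge\theta_b$.

*Step 1: Relate the posterior to the walk $Z$.* Work on $\mathcal M\cap\mathcal D$. For $\sqrt n\le d\le n/4$, let duel $d+1$ occur in round $t+1$. Then $d\le t\le d+CL^3$.

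Including the observations from outside the duels changes the error term in (8) to $O(L^4)$. Both sample means are within $o(1/L)$ of $\bar\mu$, so they equal $A'(\hat\theta_a)$ and $A'(\hat\theta_b)$ for some $\hat\theta_a,\hat\theta_b\in K$. Apply Lemma 1(a) at these points with $z=1$. Together with (3), this gives
$$\alpha_{t,b}\le CQ_t(\tilde\theta_b>\tilde\theta_a)\le Ce^{-cd(\hat\theta_a-\hat\theta_b)_+^2}\le Ce^{-c(Z_d)_+^2/d}.\tag{12}$$

*Step 2: Show that the walk makes an excursion.* For a small constant $c_1>0$, put
$$\eta=\begin{cases}1/L&\text{if }\theta_a-\theta_b>n^{-1/2}\log L,\\ L^{-c_1}&\text{otherwise.}\end{cases}$$
We claim that the right side of (12) is at most $\eta$ for some $d\in[\sqrt n,n/4]$, except with $\mathbf P_\theta$-probability $C/L$.

In the first case take $d=\lfloor n/4\rfloor$. By Berry–Esseen, $Z_d\ge c\sqrt d\log L$ except with probability $\Phi(-c\log L)+Cn^{-1/2}\le1/L$. This suffices.

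In the second case take $d_l=\lceil\sqrt n\rceil\lceil L^2\rceil^l$. At least $cL/\log L$ of these are below $n/4$. The increments $Z_{d_l}-Z_{d_{l-1}}$ are independent and have nonnegative means. Each exceeds $\sqrt{\log L}$ times its standard deviation with probability at least
$$\Phi(-\sqrt{\log L})-Cn^{-1/4}\ge L^{-2/3}.$$
So at least one does, except with probability $\exp(-cL^{1/3}/\log L)$. On $\mathcal D$, $Z_{d_{l-1}}\ge-C\sqrt{d_l/L}$. For that $l$ we get $Z_{d_l}\ge c\sqrt{d_l\log L}$, which proves the claim.

*Step 3: Stop at the excursion.* For each fixed ordered pair $(a,b)$, let $\tau$ be the first $t\ge\sqrt n$ with $S_{t+1}=\{a,b\}$ and $\alpha_{t,b}\le\eta$. For $j\notin\{a,b\}$, this is a stopping time of the filtration enlarged by $\theta_{-j}$. By the definition of TTPS, $\alpha_{\tau,j}\le\eta$.

Apart from the exceptional events above, $\mathcal M$ implies $\tau\le n/2$ for the closest pair. The favorite at time $\tau$ is $a$ or $b$, and it has at least $c\sqrt n$ measurements. Lemma 4(b) gives $m_\tau\le\theta_{\hat I}+o(1/L)<\theta_{I^*}$. By (10) and (9),
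$$\mathbf P(\mathcal M)\le\frac{Cw_0}L+C\sum_{a\ne b}\mathbf E[\eta;\ 0\le\theta_a-\theta_b\le w_0]\le Cn^{-1/2}\big(L^{-1/2}+L^{-c_1}\log L\big).$$
This proves Proposition 2(c). ∎

## E The Cost of Neglect: Proof of Proposition 3

Choose nondegenerate closed intervals $K_i\subset K$ for $i\ne3$, with $K_2$ the highest. Choose them at distance at least $10\rho>0$ from each other and from the endpoints of $K$. Let $\mathbf P'$ be the law of the experiment when $\theta$ is uniform on
$$\Omega_n=\{\theta:\ \theta_i\in K_i\text{ for }i\ne3,\ \ 0\le\theta_2-\theta_3\le\rho n^{-1/2}\}.$$
The rule still uses the prior $\pi$. As measures, $\mathbf P\ge cn^{-1/2}\mathbf P'$. Steps 1 and 2 hold uniformly over $\theta\in\Omega_n$.

*Step 1: Show that the scores of designs 2 and 3 stay large.* Fix a large horizon $n'\le n$. Let $E_N$ be the centered sum of the first $N$ observations of a design. The maximal form of Bernstein's inequality gives
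$$\mathbf P_\theta\Big(\max_{N<2^l}|E_N|>z2^{l/2}\Big)\le2\exp\{-c\min(z^2,z2^{l/2})\}.$$
Let $l^*=\lceil\log_2(n'+1)\rceil$. Sum this bound over $1\le l\le l^*$ with $z^2=C\log(2+\min\{l,l^*-l\})$ and $C$ large. With probability at least $0.99$, Lemma 1(a) then applies to every design at every time $t\le n'$, with $\vartheta=\theta_i$, $M_i=N_{t,i}+1$ and
$$z^2=C\log\Big(2+\min\Big\{\log M_i,\ \log\frac{n'+1}{M_i}\Big\}\Big).$$

One consequence is
$$Q_{t,i}(y\le\theta_i+\rho)\ge c\qquad\text{for }i\ne2,3.\tag{13}$$
To see this, use the upper density bound when $M_i$ exceeds a large constant, and the lower density bound otherwise.

Now let $\{i,i'\}=\{2,3\}$ and $M=\min(M_2,M_3)$. Consider the posterior event on which the events in (13) all occur and
$$\tilde\theta_i-\theta_i\in[2\rho,3\rho]\,M_i^{-1/2},\qquad\theta_{i'}-\tilde\theta_{i'}\in[2\rho,3\rho]\,M_{i'}^{-1/2}.$$
On it, design $i$ wins by at least $2\rho M^{-1/2}$. By (3) and Lemma 1(a),
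$$V_{t,i}\ge cM^{-\nu/2}\Big(2+\log\frac{n'+1}M\Big)^{-C}.$$
Hence, for all $t\le n'$,
$$V_{t,(2)}\ge\begin{cases}c\,(n')^{-\nu/2}&\text{if }\nu>0,\\ (\log n')^{-C}&\text{if }\nu=0.\end{cases}\tag{14}$$

*Step 2: Show that design 1 is measured only while its upper tail is large.* Apply Step 1 and Lemma 2 at both of the horizons $n$ and $n_0=\lceil L^4\rceil$. By (14), the corresponding time $\zeta$ is not reached in either case. Every pair other than $\{2,3\}$ has gap at least $\rho$, so Lemma 2(c,d) gives
$$N_{n,1}\le C_2L,\qquad N_{n_0,1}\le C\log L,\qquad N_{n_0,2}\ge cL^4.$$

Let $X_1,X_2,\dots$ be the observation sequence of design 1. Let $f_N$ be its uniform-prior posterior after $N$ observations, and write $H_N^p(m)=H^p(f_N,m)$.

For $N\le C_2L$, Lemma 2(a) shows that $\log f_N$ is $CL$-Lipschitz. So $f_N$ varies by a bounded factor on $[\theta_2-1/L,\theta_2+2/L]$, and $H^0_N(\theta_2-1/L)\le CH_N^0(\theta_2+1/L)$. It follows that
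$$H_N^p(\theta_2)\ge cL^{-p}H_N^0(\theta_2),\qquad H_N^\nu(\theta_2-1/L)\le CH_N^\nu(\theta_2).\tag{15}$$

Suppose design 1 is measured in round $t+1\le n$, and put $N=N_{t,1}$.

- If $t<n_0$, then $\log f_N$ is $(C\log L)$-Lipschitz. Hence $H^\nu_N(\theta_2)\ge L^{-C}$.
- If $t\ge n_0$, then $r_{t,2}\le1/L$. By (3) and (15), $V_{t,1}\le CH_N^\nu(\theta_2)+C\epsilon_n$.

Under $\mathrm{TT}(\nu)$, this measurement requires $V_{t,1}\ge V_{t,(2)}$. Under TTTS, (5) shows that every such measurement has $V_{t,1}\ge V_{t,(2)}/(nL)$, except with probability $2k/L$. Now use (14). With probability at least $0.9$, all the events above hold and
$$H_N^\nu(\theta_2)\ge\eta\quad\text{for all }N<N_{n,1},\qquad\text{where }\ \eta=\begin{cases}c\,n^{-q/2}&\text{if }\nu>0,\\ n^{-q/2}L^{-C}&\text{if }\nu=0.\end{cases}\tag{16}$$
The inequality is also trivially true at $N=0$.

*Step 3: Control the last measurement.* One observation cannot lower the density by much: $f_N\ge e^{-\lambda_N}f_{N-1}$, where $\lambda_N=C(1+|X_N|)$. With probability tending to one, $\max_{N\le C_2L}\lambda_N\le C\log L$. When $\nu=0$, this extends (16) to $N=N_{n,1}$ after enlarging $C$.

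When $\nu>0$ we must lose only a constant, so we average over $\theta_2$. Fix $\lambda_0>0$. Suppose the event of Step 2 holds, but $H_N^\nu(\theta_2)<\eta e^{-\lambda_0}$ at $N=N_{n,1}$. Then, for some $1\le N\le C_2L$,
$$\lambda_N>\lambda_0\qquad\text{and}\qquad\eta e^{-\lambda_N}\le H_N^\nu(\theta_2)<\eta.\tag{17}$$

The function $H_N^\nu$ is a convolution of log-concave functions, so $-\log H_N^\nu$ is convex. It is nonpositive at $\min K-1$. Wherever $H_N^\nu<\eta$ in $K_2$, its slope is therefore at least $\log(1/\eta)/(|K|+1)\ge cL$. The second condition in (17) thus confines $\theta_2$ to an interval of length at most $C\lambda_N/L$.

Under $\mathbf P'$, $\theta_2$ is uniform on $K_2$ and independent of $(X_N)$. So (17) holds for some $N$ with probability at most
$$\sum_{N\le C_2L}\frac CL\,\mathbf E'[\lambda_N;\ \lambda_N>\lambda_0]\le C\,\mathbf E'[\lambda_1;\ \lambda_1>\lambda_0].$$
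This is below $0.1$ for a large constant $\lambda_0$.

In all cases, with $\mathbf P'$-probability at least $1/2$, the inequalities (13) and (15) hold at time $n$, and
$$H^\nu_N(\theta_2)\ge c\eta\qquad\text{for }N=N_{n,1}.\tag{18}$$

*Step 4: Convert posterior doubt into risk.* Let
$$\Psi=\mathbf E[(\ell_p-\omega)_+\mid\mathcal F_n,\theta_{-1}],$$
computed under the prior $\pi$. We bound it on the event of Step 3, using (3).

If design 1 is selected, (13) shows that it falls short of design 2 by at least $\rho$ with conditional probability at least $c$. Hence $\Psi\ge c$.

If another design is selected, the loss is at least $c(\theta_1-\theta_2)_+^p$. Hence
$$\Psi\ge c\big(cH_N^p(\theta_2)-\omega H_N^0(\theta_2)\big)\ge cH_N^p(\theta_2),$$
by (15) and the fact that $\omega=o(L^{-p})$.

In both cases $\Psi\ge cH_N^p(\theta_2)$. By (15), (18) and $H^0_N\ge cH^\nu_N$, this is at least $cL^{-p}\eta$. When $p=\nu$, it is at least $c\eta$ by (18) directly. Finally,
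$$\mathbf E(\ell_p-\omega)_+=\mathbf E\,\Psi\ge cn^{-1/2}\,\mathbf E'\Psi,$$
which gives both claims. ∎
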